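\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}[1]{\mathbf{1}_{#1\times #1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Restoring positivity along isogenic blocks]{Restoring positivity along isogenic blocks: quadratic degree bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
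A polynomial of degree $N-1$, applied entrywise, turns any $N\times N$ positive semidefinite matrix into a positive semidefinite matrix whose kernel is exactly the one forced by the constant (isogenic) blocks. The underlying theorem on simultaneous kernels of $N$ Hadamard powers is known to require only that the principal minors of size at most three be non-negative. We show that the positivity statement extends only at quadratic cost. For Hermitian matrices with non-negative principal minors up to size $k$, where $3\le k<N$, the degree needed in the worst case lies between $N(N-1)-k(k-1)$ and $N(N-1)$, with the polynomial allowed to depend on the matrix. For real symmetric matrices and fixed $k$, the degree is $N^2/2+O(N)$, and no family of smooth real functions is asymptotically more economical than the monomials.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Prelude}

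Every $N\times N$ matrix $A$ is constant on the blocks of a unique coarsest partition $\pi=\pi(A)$ of its index set. Belton, Guillot, Khare and Putinar call these blocks \emph{isogenic} \cite{iso}. Let $J_\pi$ have $(i,j)$ entry $1$ if $i$ and $j$ lie in the same part of $\pi$, and $0$ otherwise. Each entrywise transform $f[A]$ annihilates $\ker J_\pi$.

When $A$ is positive semidefinite, the same authors proved two converses \cite{fixed}. First, the Hadamard powers $A^{\circ0},\ldots,A^{\circ(N-1)}$ have no other common null vectors. Second, the pencil
\[
h[A]=c_0A^{\circ0}+c_1A^{\circ1}+\cdots+c_{N-1}A^{\circ(N-1)}\qquad(c_0,\ldots,c_{N-1}>0)
\]
is positive semidefinite with kernel $\ker J_\pi$. The second fact is what allows $\bu^*h[A]\bu$ to serve as the denominator of the Rayleigh quotients studied in \cite{fixed,iso,fixed2}.

The first fact needs very little positivity. A Hermitian matrix is \emph{$k$-PMP} if its principal minors of size at most $k$ are non-negative. The same $N$ powers suffice for all $3$-PMP matrices \cite{pmp}, and in \cite[Section~3]{iso} this is carried over to real powers and to Chebyshev systems. Our subject is how far the second fact can follow.

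A small example shows that something is lost. The matrix
\[
A=\begin{pmatrix}
134&88&119&119\\ 88&66&81&81\\ 119&81&112&100\\ 119&81&100&112
\end{pmatrix}
\]
has positive proper principal minors, and $\ker J_\pi=\{0\}$. If $\bu=(1,1,-1,-1)^T$ and $q(z):=p(100+z)$, then
\begin{align*}
\bu^Tp[A]\bu={}&q(34)+q(-34)+2q(12)+2q(-12)+2q(0)\\
&-4q(19)-4q(-19).
\end{align*}
Since $34^2+2\cdot12^2=4\cdot19^2$, this vanishes for every $p$ of degree at most $3$. Hence no such $p$ makes $A$ positive definite.

To measure the loss, let $\K$ be $\R$ or $\C$. Define $D_\K(N,k)$ as the least $D$ such that, for each $k$-PMP matrix $A\in\K^{N\times N}$, some real polynomial $p$ of degree at most $D$ makes $p[A]$ positive semidefinite with kernel $\ker J_{\pi(A)}$. Thus $D_\K(N,N)\le N-1$. Our main result is that, whenever $3\le k<N$,
\begin{equation}\label{Ecomplex}
N(N-1)-k(k-1)\ \le\ D_\C(N,k)\ \le\ N(N-1)
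\end{equation}
and
\begin{equation}\label{Ereal}
\Bigl\lfloor\frac{(N-1)^2}2\Bigr\rfloor-\Bigl\lfloor\frac{k^2}2\Bigr\rfloor+2k\ \le\ D_\R(N,k)\ \le\ \frac{N(N+1)}2-1.
\end{equation}
For the Hermitian $3$-PMP matrices of \cite{pmp,iso}, this determines the degree to within $6$ in every dimension $N\ge4$. The bounds agree asymptotically if $k=o(N)$, and the degree is of order $N^2$ if $k\le(1-\epsilon)N$ for a fixed $\epsilon>0$.

The upper bounds come from interpolation at the entries of $A$. The point is that, for fixed $k$, almost nothing can be saved over treating the entries one at a time.

We know of no earlier superlinear lower bound for this problem. The closest results are those of \cite{fixed,pmp,iso} just described, and the theorems of \cite{fixed2} on when entrywise polynomials of positive semidefinite matrices are definite. The recent characterization of positivity preservers in fixed dimension by Bouthat and Guillot \cite{BG} also concerns positive semidefinite inputs. Real $k$-PMP matrices are known in optimization as $k$-locally positive semidefinite. Blekherman, Dey, Shu and Sun \cite{BDSS} showed that their least eigenvalue is at least $-(N-k)/(k-1)$ times the mean diagonal entry. By \eqref{Ereal}, quadratic degree may be needed even when this ratio is a small constant.

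\subsection{Summary of contents}

Section~\ref{Smain} states the main theorems and proves the upper bounds. The lower bounds come from a single vector that is isotropic for all the Hadamard powers in question. In Section~\ref{Sconf} we construct such a vector in dimension $k+1$, for $2k$ powers. Section~\ref{Sborder} contains the inductive step: once the number of powers is at least the dimension, each off-diagonal entry of a new row and column can be made to account for one more. Section~\ref{Srams} treats indefinite pencils, smooth families of functions, matrices with unit diagonal, and finite metric spaces.

\subsection{List of symbols}

\begin{itemize}
\item $f[A]=(f(a_{ij}))$ and $A^{\circ l}=(a_{ij}^l)$, where $0^0:=1$.
\item $\one{N}$ is the all-ones matrix, and $\be_i$ is a standard basis vector.
\item A vector is \emph{balanced} if its entries sum to zero.
\item A Hermitian matrix is \emph{strictly $k$-PMP} if its principal minors of size at most $k$ are positive. For $k\ge2$ this forces $\ker J_\pi=\{0\}$.
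\item $p_j:=p^{(j)}/j!$ for a polynomial $p$.
\item $\phi_h(z):=z+h_1z+h_2z^2+\cdots+h_dz^d$ for $h\in\K^d$. Note that $\phi_h(0)=0$.
\item $d_\C(N,k)$ and $d_\R(N,k)$ are the lower bounds in \eqref{Ecomplex} and \eqref{Ereal}.
\end{itemize}

\section{PMP matrices and isotropic vectors of entrywise powers}\label{Smain}

We first record the known results with which ours are to be compared.

\begin{theorem}[{\cite[Theorems~1.1 and~5.1]{pmp}; see also \cite{fixed,iso}}]\label{Tknown}
Let $A\in\C^{N\times N}$ be $3$-PMP. Then $\bigcap_{l=0}^{N-1}\ker A^{\circ l}=\ker J_{\pi(A)}$. If $A$ is positive semidefinite and $c_0,\ldots,c_{N-1}>0$, then this space is also the kernel of the positive semidefinite matrix $\sum_{l=0}^{N-1}c_lA^{\circ l}$.
\end{theorem}

The next two theorems together give \eqref{Ecomplex} and \eqref{Ereal}.

\begin{theorem}\label{Tupper}
Let $A\in\C^{N\times N}$ be $3$-PMP, and suppose $\pi=\pi(A)$ has $m$ parts. There is a real polynomial $p$ of degree at most $m(m-1)$ such that $p[A]$ is positive semidefinite with kernel $\ker J_\pi$. If $A$ is real, then degree at most $m(m+1)/2-1$ suffices.
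\end{theorem}

\begin{theorem}\label{Tlower}
Let $3\le k<N$, and let $\K$ be $\R$ or $\C$. There exist a strictly $k$-PMP matrix $A\in\K^{N\times N}$ and a non-zero vector $\bu\in\R^N$ such that
\[
\bu^TA^{\circ l}\bu=0\qquad\text{whenever }0\le l<d_\K(N,k).
\]
The matrix $A$ may be taken arbitrarily close to $\one{N}$.
\end{theorem}

Thus, for a $3$-PMP matrix, the equations $\bu^*A^{\circ l}\bu=0$ for $l\le N(N-1)$ force $\bu\in\ker J_\pi$. If $N\ge4$, those for $l\le N(N-1)-7$ need not.

The proof of Theorem~\ref{Tupper} starts from the familiar observation that large Hadamard powers become diagonally dominant after scaling; see, for instance, \cite[Section~6.2]{JMP}.

\begin{proof}[Proof of Theorem~\ref{Tupper}]
If $m=1$, take $p=1$. Otherwise, let $B$ be the compression of $A$, that is, the principal submatrix with one index from each part. If $W$ is the $N\times m$ incidence matrix of $\pi$, then $p[A]=Wp[B]W^T$ and $J_\pi=WW^T$. It is therefore enough to make $p[B]$ positive definite.

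For $i\ne j$, the number $\Delta_{ij}:=b_{ii}+b_{jj}-2\re b_{ij}$ is non-negative. If it were zero, then $\be_i-\be_j$ would be a null vector of each principal submatrix of size at most $3$ containing $i$ and $j$. Columns $i$ and $j$ of $B$ would agree, as would the rows, and $\pi$ would not be coarsest. Hence $\Delta_{ij}>0$.

Let $f(z)=e^{tz}$. When $f[B]$ is scaled by a diagonal congruence to have unit diagonal, its off-diagonal entries have modulus $e^{-t\Delta_{ij}/2}$. We may thus fix $t>0$ such that $f[B]$ is positive definite. If $A$ is real, take $p$ to interpolate $f$ at the entries of $B$, which number at most $m(m+1)/2$.

In general, let $q$ be the Lagrange interpolant of $f$ on the set $Z$ of off-diagonal entries of $B$. It is real because $Z$ is closed under conjugation. The real polynomial
\[
\omega(z):=\prod_{i<j}(z-b_{ij})(z-\overline{b_{ij}})
\]
vanishes on $Z$ and is positive on $\R\setminus Z$. If $p=q+T\omega$ with $T$ large, then $p[B]-f[B]$ is diagonal with non-negative entries, so $p[B]$ is positive definite.
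\end{proof}

\section{Configurations and their moments}\label{Sconf}

An integer $k\ge3$ is fixed from now on. The conclusion of Theorem~\ref{Tlower} about $\bu$ is unaffected by a real affine change of the entries of $A$. We therefore work with a form of the PMP condition that is invariant under translation.

\begin{definition}
A Hermitian matrix $A\in\C^{m\times m}$ is \emph{admissible} if $\bv^*A\bv>0$ for every non-zero balanced $\bv\in\C^m$ with at most $k$ non-zero entries.

A vector $\bu\in\R^m$ is \emph{alternating} if it is balanced and the partial sums $u_1+\cdots+u_j$, for $1\le j<m$, are non-zero and alternate in sign.

A \emph{configuration} of size $m$ and order $d$ is a pair $(A,\bu)$, where $A$ is admissible with top-left entry $0$, the vector $\bu$ is alternating, and
\[
\bu^TA^{\circ l}\bu=0\quad(0\le l<d),\qquad\mu:=\bu^TA^{\circ d}\bu\ne0.
\]
The real number $\mu$ is its \emph{leading moment}. The configuration is \emph{real} if $A$ is.
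\end{definition}

Admissibility is an open condition, and for real $A$ it may be tested on real vectors.

\begin{lemma}\label{Lshift}
Let $A\in\C^{m\times m}$ be admissible and let $x_0>0$. Then $x_0\one{m}+\epsilon A'$ is strictly $k$-PMP for all sufficiently small $\epsilon>0$ and all Hermitian $A'$ in a fixed neighbourhood of $A$.
\end{lemma}

\begin{proof}
On the compact set of unit vectors with at most $k$ non-zero entries, $\bv^*A\bv$ is positive wherever $\sum_iv_i=0$. Hence $\bv^*A\bv+T|\sum_iv_i|^2$ is positive on this set for some $T>0$. The same holds for $A'$ near $A$, and we take $\epsilon\le x_0/T$.
\end{proof}

The next lemma lets us adjust moments by moving the entries slightly.

\begin{lemma}\label{Lmoments}
Let $d\ge1$, and let $L:\K[z]\to\K$ be linear, with $L(z^l)=0$ for $l<d$ and $L(z^d)=\mu\ne0$. The map
\[
\K^d\to\K^d;\ h\mapsto\bigl(L(\phi_h),L(\phi_h^2),\ldots,L(\phi_h^d)\bigr)
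\]
sends $0$ to $(0,\ldots,0,\mu)$ and has invertible derivative there.
\end{lemma}

\begin{proof}
The $(l,j)$ entry of the Jacobian matrix is $lL(z^{l+j-1})$. This is zero if $l+j\le d$ and non-zero if $l+j=d+1$.
\end{proof}

For a configuration, we always apply this with $\K=\R$ and $L(p)=\bu^Tp[A]\bu$. Then $\phi_h[A]$ is Hermitian, it is admissible for small $h$, and it retains the zero entries of $A$.

The reason for requiring $\bu$ to be alternating is the following.

\begin{lemma}\label{Lnodes}
Let $m\ge3$, let $\bu\in\R^m$ be alternating, and let $1\le s<m$. There exists $\bw\in\R^m$ with $w_1=0$ such that $\sum_iu_iw_i^l$ is zero for $l<s$ and non-zero for $l=s$.
\end{lemma}

\begin{proof}
We may assume that $u_1>0$. The set $U$ of alternating vectors with positive first entry is convex, and its members have no zero entries. Let $U'$ consist of those $\bu\in U$ for which there exist $w_1<\cdots<w_m$ with
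\begin{equation}\label{Enodes}
\sum_iu_iw_i^l=0\qquad(1\le l\le m-2).
\end{equation}
As $\bu$ is balanced, we may normalize so that $w_1=0$ and $w_m=1$.

The set $U'$ contains the vector of signed binomial coefficients. It is open in $U$ by the implicit function theorem, since the matrix $(lu_iw_i^{l-1})$ has rank $m-2$. To see that it is closed in $U$, take a convergent sequence and pass to a subsequence along which the nodes converge. This gives a solution of \eqref{Enodes} with $0=w_1\le\cdots\le w_m=1$. If there were at most $m-1$ distinct nodes, then the total weight at each would vanish, by Vandermonde's determinant. At the node $0$, this says that a proper partial sum of $\bu$ is zero, which is false. Hence $U'=U$.

For distinct nodes satisfying \eqref{Enodes}, Vandermonde's determinant also shows that $\sum_iu_iw_i^{m-1}\ne0$. This settles the case $s=m-1$. For smaller $s$, apply Lemma~\ref{Lmoments} to $p\mapsto\sum_iu_ip(w_i)$, and replace each $w_i$ by $\phi_h(w_i)$, with $h$ chosen so that the $s$th moment is the first non-zero one.
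\end{proof}

We now construct the configuration that starts the induction. Testing an entrywise transform against finite differences near a constant matrix goes back to Loewner and Horn \cite{horn}, and additive Hankel matrices such as $S$ below are central to \cite{BG}. What we need in addition is a perturbation of $S$ which is admissible and leaves the moments unchanged.

\begin{proposition}\label{Pseed}
There is a real configuration of size $k+1$ and order $2k$ with positive leading moment.
\end{proposition}

\begin{proof}
Use the indices $0,\ldots,k$, and let $u_i:=(-1)^{k-i}\binom ki/k!$. This vector is alternating, and $\sum_iu_ii^r$ equals $0$ for $r<k$ and $1$ for $r=k$. For a polynomial $F(x,y)$, put
\[
\langle F\rangle:=\sum_{i,j}u_iu_jF(i,j).
\]
If $F$ has total degree at most $2k$, then $\langle F\rangle$ is its coefficient of $x^ky^k$. Hence the matrix $S:=(i+j)$ satisfies $\bu^TS^{\circ l}\bu=0$ for $l<2k$ and $\bu^TS^{\circ2k}\bu=\binom{2k}k$. Moreover, $\bv^TS\bv=0$ for all balanced $\bv$.

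Let $E_n:=x^n+y^n$ for $1\le n\le k$, and $E_n:=x^ky^{n-k}+x^{n-k}y^k$ for $k<n\le2k$. Given $\sigma\in(0,1)$, set
\[
G(x,y):=\sum_{r=1}^{k-1}\sigma^{2r}x^ry^r+\sum_{n=1}^{2k}\gamma_n\sigma^nE_n(x,y),
\]
where the real numbers $\gamma_n$ are chosen so that
\begin{equation}\label{Efirst}
\langle G\cdot(x+y)^{2k-n}\rangle=0\qquad(n=1,\ldots,2k).
\end{equation}
This is possible because only the terms of $G$ with degree at least $n$ contribute to the $n$th equation, and $\langle E_n\cdot(x+y)^{2k-n}\rangle$ equals $2\binom{2k-n}k$ if $n\le k$ and $2$ otherwise. Dividing the $n$th equation by $\sigma^n$ and solving downwards from $n=2k$, we see that each $\gamma_n$ is a polynomial in $\sigma$. In particular, it is bounded as $\sigma\to0$.

We claim that the matrix $H:=(G(i,j))$ is admissible for small $\sigma$. Let $\bv\ne0$ be real and balanced, with at most $k$ non-zero entries, and put $M_r:=\sum_iv_ii^r$. By Vandermonde's determinant, $M_1,\ldots,M_{k-1}$ are not all zero, and $|M_k|\le C\max_{r<k}|M_r|$ with $C$ depending only on $k$. Thus
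\[
Q:=\sum_{r=1}^{k-1}\sigma^{2r}M_r^2>0\qquad\text{and}\qquad\sigma^k|M_k|\le C\sigma\sqrt Q.
\]
Since $M_0=0$, the terms $E_1,\ldots,E_k$ contribute nothing to $\bv^TH\bv$, and
\[
\bv^TH\bv=Q+2\sum_{r=1}^k\gamma_{k+r}(\sigma^kM_k)(\sigma^rM_r)=(1+O(\sigma))Q
\]
uniformly in $\bv$. This proves the claim, and we fix such a $\sigma$.

Now let $A:=\phi_h[S]+\epsilon H$, with $h\in\R^{2k}$, and consider the equations
\[
\bu^TA^{\circ l}\bu=\bu^TS^{\circ l}\bu\qquad(l=1,\ldots,2k).
\]
By Lemma~\ref{Lmoments} and the implicit function theorem, they have a smooth solution $h(\epsilon)$ with $h(0)=0$. At $(h,\epsilon)=(0,0)$, the derivative of the left-hand side with respect to $\epsilon$ is $l\langle G\cdot(x+y)^{l-1}\rangle$, which vanishes by \eqref{Efirst}. Hence $h(\epsilon)=O(\epsilon^2)$ and $A=S+\epsilon H+O(\epsilon^2)$. This matrix has top-left entry $0$, and it is admissible for small $\epsilon>0$.
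\end{proof}

\section{Contraction and bordering}\label{Sborder}

The order of the configuration just constructed exceeds its size. By Theorem~\ref{Tknown}, nothing of this kind happens for a positive semidefinite matrix with distinct rows. The next theorem shows that the excess propagates.

\begin{theorem}\label{Tborder}
Let $(A,\bu)$ be a configuration of size $m\ge3$ and order $d$, with leading moment $\mu$, and let $1\le s<\min\{m,d\}$.
\begin{enumerate}
\item If $d\ge6$, there is a configuration of size $m+1$ and order $d+2(s+1)$.
\item If $A$ is real, $\mu>0$, $d$ is even and $s$ is odd, there is a real configuration of size $m+1$ and order $d+s+1$ with positive leading moment.
\end{enumerate}
In both cases, if $A$ has zero diagonal then so does the new matrix.
\end{theorem}

The idea is to contract $A$ towards $0$ and to add a row whose entries cluster at a point $a$ in the left half-plane. On polynomials, the old block then acts like a combination of derivatives at $0$, and the border like a combination of derivatives at $a$ and $\bar a$. We arrange for their sum to be a divided difference.

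Towards the proof, we first describe this divided difference. In case (1), let $\K=\C$ and
\[
a=e^{\mathrm i\theta}\quad(0<\theta<\pi),\qquad\omega(z)=z^{d+1}(z-a)^{s+1}(z-\bar a)^{s+1}.
\]
In case (2), let $\K=\R$, $a=-1$ and $\omega(z)=z^{d+1}(z+1)^{s+1}$. In either case, $n:=\deg\omega-1$ is the order we seek. For $p\in\R[z]$, let $\Lambda(p)$ be the sum of the residues of $\mu p/\omega$ in $\C$. Integrating over a large circle gives
\begin{equation}\label{Eorder}
\Lambda(z^l)=0\quad(l<n)\qquad\text{and}\qquad\Lambda(z^n)=\mu.
\end{equation}
Expanding at the poles gives
\[
\Lambda(p)=\sum_{j=0}^d\alpha_jp_j(0)+\re\sum_{j=0}^s\beta_jp_j(a),
\]
where $\alpha_j\in\R$ and $\beta_j\in\K$, with $\alpha_d=\mu$ and $\beta_s\ne0$. In case (1), these coefficients are smooth functions of $\theta$. Since $\Lambda(1)=0$, we have $\alpha_0=-\re\beta_0$.

The construction will leave the coefficients with $j\ge1$ at our disposal, but it requires $\beta_0$ to be real and negative.

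\begin{lemma}\label{Lsign}
In case (2), $\alpha_0>0$. In case (1), there exists $\theta_0\in(\pi/2,\pi)$ at which $\alpha_0>0$ and $\im\beta_0$ has a simple zero.
\end{lemma}

\begin{proof}
In case (2), $\alpha_0=\mu(-1)^d\binom{d+s}d>0$.

In case (1), put $x=\cos\theta$, $\lambda=s+1$ and $F(x,z)=(1-2xz+z^2)^{-\lambda}$. We use the following standard facts \cite[Sections~3.3 and~4.7]{szego}. The coefficient of $z^d$ in $F$ is the Gegenbauer polynomial $C_d^{(\lambda)}(x)$. It has $d$ simple zeros in $(-1,1)$, placed symmetrically about $0$, and it solves
\begin{equation}\label{Eode}
(1-x^2)y''-(2\lambda+1)xy'+d(d+2\lambda)y=0.
\end{equation}
In particular, $\alpha_0=\mu C_d^{(\lambda)}(x)$. The equations \eqref{Eode} for all degrees amount to the identity of rational functions
\[
(1-x^2)F_{xx}-(2\lambda+1)xF_x+z\partial_z(z\partial_z+2\lambda)F=0.
\]
Multiply this by $z^{-d-1}$ and integrate over a small circle about $a$, which may be held fixed as $x$ varies locally. Integration by parts replaces $z\partial_z$ by $d$. As $\beta_0$ is $2\mu$ times the residue of $z^{-d-1}F$ at $a$, it follows that $\beta_0$ solves \eqref{Eode} on $(-1,1)$. So, therefore, does $\im\beta_0$.

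This residue is the coefficient of $y^s$ in $(a+y)^{-d-1}(2\mathrm i\sin\theta+y)^{-s-1}$. Its modulus is asymptotic to $\binom{2s}s(2\sin\theta)^{-2s-1}$ as $\theta\to0$. Since $\re\beta_0=-\alpha_0$ is bounded, $\im\beta_0$ is unbounded. Thus $\alpha_0$ and $\im\beta_0$ are linearly independent solutions of \eqref{Eode}.

By Sturm's separation theorem, $\im\beta_0$ has a simple zero strictly between any two consecutive zeros of $\alpha_0$. As $d\ge6$, there are three consecutive zeros of $\alpha_0$ in $(-1,0)$, and $\alpha_0$ is positive on one of the two intervals between them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tborder}]
We treat the two cases together. In case (2), the parameter $\theta$ and all imaginary parts are to be omitted.

\emph{Step 1: the bordered matrix.} The parameters are
\[
\xi_0,\ldots,\xi_d\in\R,\qquad\zeta_1,\ldots,\zeta_s\in\K\qquad\text{and}\qquad\theta.
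\]
They range over the box $\Omega$ on which each of $\xi_j$, $\re\zeta_j$, $\im\zeta_j$ and $\theta-\theta_0$ lies in $[-r,r]$. In both cases, $\Omega$ has dimension $n$. By Lemma~\ref{Lsign}, for all small $r>0$ we have $\alpha_0+\xi_0>0$ and $\re a<0$ on $\Omega$, and $\im\beta_0$ has opposite signs at $\theta_0\pm r$. Given $\delta>0$, set
\[
\tau:=-\sgn(u_1)\sqrt{(\alpha_0+\xi_0)/2},\qquad t:=\tau\delta^{d/2},\qquad\eta:=\delta^{d/(2s)}.
\]
Since $s<d$,
\begin{equation}\label{Escale}
\eta^2=o(\delta)\qquad\text{as }\delta\to0.
\end{equation}

Take $\bw$ from Lemma~\ref{Lnodes}, and multiply it by a scalar in $\K$ so that $\sum_iu_iw_i^s$ equals the value of $\beta_s/(2\tau)$ at the centre of $\Omega$. In case (2), this is possible because $s$ is odd. For $h\in\R^d$ and $g\in\K^s$, to be chosen below, let $A':=\phi_h[A]$ and $b_i:=a+\eta\phi_g(w_i)$. Define
\[
\tilde A:=\begin{pmatrix}0&\mathbf b^T\\ \overline{\mathbf b}&\delta A'\end{pmatrix}\qquad\text{and}\qquad\tilde\bu:=(t,\,u_1-t,\,u_2,\ldots,u_m)^T,
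\]
and label the new index $0$. The partial sums of $\tilde\bu$ are $t$ followed by those of $\bu$, so $\tilde\bu$ is alternating. If $A$ has zero diagonal, then so does $\tilde A$.

\emph{Step 2: matching the Taylor coefficients.} We have $\tilde\bu=\bu+t(\be_0-\be_1)$, $a'_{11}=0$ and $b_1=a$. Hence, for $p\in\R[z]$,
\begin{align*}
\tilde\bu^Tp[\tilde A]\tilde\bu={}&\bu^Tp[\delta A']\bu+2t\re\sum_iu_i\bigl(p(b_i)-p(\delta a'_{1i})\bigr)\\
&+2t^2\bigl(p(0)-\re p(a)\bigr).
\end{align*}
Let $\Phi(p)$ be this quantity divided by $\delta^d$. Expand $p$ at $0$ and at $a$, using $\sum_iu_i=0$ and $t\eta^s=\tau\delta^d$, to obtain
\begin{align*}
\Phi(p)={}&(\alpha_0+\xi_0)\bigl(p(0)-\re p(a)\bigr)+\sum_{j\ge1}\delta^{j-d}P_j\,p_j(0)\\
&+\re\sum_{j\ge1}2\tau\eta^{j-s}Q_j\,p_j(a),
\end{align*}
where
\[
P_j:=\bu^T(A')^{\circ j}\bu-2t\re\sum_iu_i(a'_{1i})^j\qquad\text{and}\qquad Q_j:=\sum_iu_i\phi_g(w_i)^j.
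\]
We choose $h$ and $g$ to solve
\begin{equation}\label{Ematch}
\begin{aligned}
P_j&=\delta^{d-j}(\alpha_j+\xi_j)&&(1\le j\le d),\\
Q_j&=\eta^{s-j}(\beta_j+\zeta_j)/(2\tau)\qquad&&(1\le j\le s).
\end{aligned}
\end{equation}
As $r$ and $\delta$ tend to $0$, so does $t$, and the right-hand sides tend uniformly to
\[
(0,\ldots,0,\mu)\qquad\text{and}\qquad\Bigl(0,\ldots,0,\sum_iu_iw_i^s\Bigr).
\]
These are the values of the left-hand sides when $h$, $g$ and $t$ are zero. Lemma~\ref{Lmoments} applies both to $p\mapsto\bu^Tp[A]\bu$ over $\R$ and to $p\mapsto\sum_iu_ip(w_i)$ over $\K$. By the implicit function theorem, for small $r$ and $\delta$ the system \eqref{Ematch} has solutions $h$ and $g$ that are continuous on $\Omega$ and as small as we please.

Fix $r$ so that, for all small $\delta$, these solutions exist and are uniformly bounded, and $A'$ stays in a compact set of admissible matrices. All estimates below are uniform on $\Omega$ as $\delta\to0$.

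\emph{Step 3: removing the error.} Let $V$ be the space of real polynomials of degree at most $n$. By \eqref{Ematch} and the relation $\alpha_0=-\re\beta_0$, we have, as functionals on $V$,
\begin{equation}\label{Ediff}
\begin{aligned}
(\Phi-\Lambda)(p)={}&\xi_0\bigl(p(0)-\re p(a)\bigr)+\sum_{j=1}^d\xi_jp_j(0)+\re\sum_{j=1}^s\zeta_jp_j(a)\\
&+(\im\beta_0)\im p(a)+O(\delta+\eta).
\end{aligned}
\end{equation}
By Hermite interpolation, the $n$ functionals
\[
p(0)-\re p(a),\quad p_j(0),\quad\re p_l(a),\quad-\im p_l(a),\quad\im p(a),
\]
where $1\le j\le d$ and $1\le l\le s$, form a basis for the functionals on $V$ that annihilate constants. This basis depends continuously on $\theta$, and $\Phi-\Lambda$ lies in its span. By \eqref{Ediff}, the coordinates of $\Phi-\Lambda$ define a continuous map $\Omega\to\R^n$ which converges uniformly to
\[
\bigl(\xi_0,\ldots,\xi_d,\ \re\zeta,\ \im\zeta,\ \im\beta_0(\theta)\bigr).
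\]
For small $\delta$, each coordinate is therefore positive on one of the corresponding pair of faces of $\Omega$ and negative on the other. By the Poincar\'e--Miranda theorem, such a map has a zero. At that point $\Phi=\Lambda$ on $V$, so \eqref{Eorder} gives
\[
\tilde\bu^T\tilde A^{\circ l}\tilde\bu=0\quad(l<n)\qquad\text{and}\qquad\tilde\bu^T\tilde A^{\circ n}\tilde\bu=\delta^d\mu.
\]

\emph{Step 4: admissibility.} Let $\bv\ne0$ be balanced, with at most $k$ non-zero entries. Choose $i\ge1$ in its support and write $\bv=\bv'+v_0(\be_0-\be_i)$. Then $\bv'$ is balanced and is supported on at most $k$ of the old indices. Because it is balanced, the constant $\bar a$ in the border contributes nothing to $(\bv')^*\tilde A\be_0$. Also,
\[
(\be_0-\be_i)^T\tilde A(\be_0-\be_i)=-2\re a+O(\delta+\eta).
\]
Hence there are constants $c,C>0$ such that, for all small $\delta$,
\[
\bv^*\tilde A\bv\ge c\delta\|\bv'\|^2-C(\delta+\eta)\|\bv'\|\,|v_0|+c|v_0|^2.
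\]
By \eqref{Escale}, $(\delta+\eta)^2=o(\delta)$. The right-hand side is thus a positive definite form in $\|\bv'\|$ and $|v_0|$ when $\delta$ is small, and so $\tilde A$ is admissible.
\end{proof}

We can now prove the lower bounds.

\begin{proof}[Proof of Theorem~\ref{Tlower}]
Start from Proposition~\ref{Pseed}, which gives size $m=k+1$ and order $d=2k\ge\max\{6,m\}$. Each step below raises the size by $1$ and the order by at least $2$, so this inequality persists.

For $\K=\C$, apply Theorem~\ref{Tborder}(1) repeatedly with $s=m-1$. At size $N$, the order is
\[
2k+\sum_{m=k+1}^{N-1}2m=N(N-1)-k(k-1)=d_\C(N,k).
\]
For $\K=\R$, apply Theorem~\ref{Tborder}(2) with $s=2\lfloor m/2\rfloor-1$. The order remains even and the leading moment positive. Since $\sum_{m=0}^M2\lfloor m/2\rfloor=\lfloor M^2/2\rfloor$, the order at size $N$ is $d_\R(N,k)$.

If $(A,\bu)$ is the resulting configuration, then $\one{N}+\epsilon A$ is strictly $k$-PMP for small $\epsilon>0$, by Lemma~\ref{Lshift}. Its $l$th Hadamard power is a linear combination of $A^{\circ0},\ldots,A^{\circ l}$, so this matrix and $\bu$ are as required.
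\end{proof}

\section{Ramifications}\label{Srams}

Lemma~\ref{Lmoments} makes the examples above stable under several kinds of perturbation. We close by drawing some consequences.

\subsection{Indefinite pencils}

One might hope to lower the degree by giving up the condition on the kernel. This does not help: in the worst case, every non-constant candidate of low degree for the denominator of a Rayleigh quotient takes both signs.

\begin{theorem}\label{Tindef}
Let $3\le k<N$. There is a strictly $k$-PMP matrix $B\in\K^{N\times N}$ such that $p[B]$ is indefinite for every non-constant real polynomial $p$ of degree less than $d_\K(N,k)$.
\end{theorem}

\begin{proof}
Let $(A,\bu)$ be a configuration with $A\in\K^{N\times N}$, order $d\ge d_\K(N,k)$ and leading moment $\mu$. Let $P$ be the orthogonal projection onto the balanced vectors, and put $X:=\bu\bu^T+\kappa P$. For small $\kappa>0$, Lemma~\ref{Lmoments} and the implicit function theorem give an admissible matrix $A'=\phi_h[A]$ with
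\begin{equation}\label{Etrace}
\tr\bigl(X(A')^{\circ l}\bigr)=0\quad(0\le l<d)\qquad\text{and}\qquad\tr\bigl(X(A')^{\circ d}\bigr)=\mu.
\end{equation}
No monic polynomial of degree $d$ can then vanish at all entries of $A'$, so $A'$ has more than $d$ distinct entries.

Choose $\epsilon>0$ so that $B:=\one{N}+\epsilon A'$ is strictly $k$-PMP. Suppose that $\deg p<d$ and $p[B]$ is semidefinite. By \eqref{Etrace}, $\tr(Xp[B])=0$. Since $X$ is positive semidefinite and its range is the space of balanced vectors, $p[B]$ annihilates that space. Hence $p[B]$ is a multiple of $\one{N}$. Thus $p$ takes the same value at more than $d$ points, and so is constant.
\end{proof}

\subsection{Real powers and smooth families}

For $3$-PMP matrices with positive entries, any $N$ distinct real powers have simultaneous kernel $\ker J_\pi$ \cite[Section~3]{iso}. Any $N(N+1)/2$ distinct real powers interpolate arbitrary data at the entries. By the proof of Theorem~\ref{Tupper}, some linear combination of that many is positive semidefinite with kernel $\ker J_\pi$. For fixed $k$, no choice of exponents, nor of any other smooth real functions, reduces this number by more than $O(N)$ on $k$-PMP matrices.

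\begin{theorem}
Let $3\le k<N$, let $I\subset(0,\infty)$ be an open interval, and let $\mathcal F$ be a family of fewer than $d_\R(N,k)$ real-valued $C^\infty$ functions on $I$. There exist a strictly $k$-PMP matrix $B\in I^{N\times N}$ and a non-zero $\bu\in\R^N$ such that $\bu^Tf[B]\bu=0$ for all $f\in\mathcal F$.
\end{theorem}

\begin{proof}
Let $(A,\bu)$ be a real configuration of size $N$ and order $d=d_\R(N,k)$. Shrink $I$ to a subinterval on which the span of $\mathcal F\cup\{1\}$ has the least possible dimension $q$, and note that $q\le d$. A basis of this span remains linearly independent on every subinterval. Smooth functions whose Wronskian vanishes identically are linearly dependent on some subinterval, so the Wronskian of this basis is non-zero at some $x_0\in I$.

There is therefore a basis $g_0=1,g_1,\ldots,g_{q-1}$ with $g_l(x_0+z)=z^l\psi_l(z)$, where $\psi_l$ is smooth and $\psi_l(0)=1$. Put $g_{l,\epsilon}(z):=z^l\psi_l(\epsilon z)$ and consider the equations
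\[
\bu^Tg_{l,\epsilon}\bigl[\phi_h[A]\bigr]\bu=0\qquad(1\le l<q).
\]
They hold at $(h,\epsilon)=(0,0)$ because $q\le d$, and their Jacobian with respect to $h$ has full rank there, by Lemma~\ref{Lmoments}. Hence they have solutions $h(\epsilon)\to0$.

For small $\epsilon>0$, the matrix $B:=x_0\one{N}+\epsilon\phi_{h(\epsilon)}[A]$ has entries in $I$ and is strictly $k$-PMP, by Lemma~\ref{Lshift}. It satisfies $\bu^Tg_l[B]\bu=0$ for $1\le l<q$, and also for $l=0$ since $\bu$ is balanced.
\end{proof}

\subsection{Matrices with unit diagonal}

A $k$-PMP matrix with unit diagonal is a table of correlations in which any $k$ variables are consistent. The quadratic bounds persist for such matrices.

\begin{proposition}\label{Pcorr}
Let $k\ge3$ and $N\ge k':=k+1+\lceil\log_2k\rceil$. Theorems~\ref{Tlower} and~\ref{Tindef} hold with matrices having unit diagonal, provided that $d_\C(N,k)$ and $d_\R(N,k)$ are replaced by
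\[
d'_\C:=N(N-1)-k'(k'-1)\quad\text{and}\quad d'_\R:=\Bigl\lfloor\frac{(N-1)^2}2\Bigr\rfloor-\Bigl\lfloor\frac{(k'-1)^2}2\Bigr\rfloor.
\]
\end{proposition}

\begin{proof}
By the proofs of those theorems, it suffices to find configurations of size $N$ with zero diagonal and at least these orders. Take $\bu$ as in Proposition~\ref{Pseed}, and let
\[
a_{ij}:=-\sum_{r=1}^{k-1}(i^r-j^r)^2\qquad(0\le i,j\le k).
\]
For real balanced $\bv$, we have $\bv^TA\bv=2\sum_{r=1}^{k-1}(\sum_iv_ii^r)^2$. Thus $A$ is admissible and $\bu^TA\bu=0$. With $M_r:=\sum_iu_ii^r$, so that $M_r=0$ for $r<k$ and $M_k=1$, expansion gives
\[
\bu^TA^{\circ2}\bu=4\sum_{r,r'=1}^{k-1}M_{r+r'}^2+2\Bigl(\sum_{r=1}^{k-1}M_{2r}\Bigr)^2>0.
\]
This is a real configuration of order $2$ with zero diagonal and positive leading moment.

As long as the order $d$ is less than the size $m$, apply Theorem~\ref{Tborder}(2) with $s=d-1$, which doubles the order. After $j$ steps, $m=k+1+j$ and $d=2^{j+1}$. We therefore reach $d\ge m$ at some size with $5\le m\le k'$, and then $d\ge8$. Now continue as in the proof of Theorem~\ref{Tlower}.
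\end{proof}

\subsection{Polynomial metric transforms}

Deza and Maehara \cite{DM} showed that any metric on $N$ points becomes Euclidean when raised to the power $0.72/N$. A polynomial in the squared distance can do the same: degree $N(N-1)/2$ suffices to send $0$ to $0$ and all other squared distances to $1$. This crude bound is optimal up to $O(N)$, even if all subsets of a fixed size are already Euclidean.

\begin{proposition}
With the hypotheses and notation of Proposition~\ref{Pcorr}, there is a metric $\rho$ on $N$ points with the following properties. Any $k$ points embed isometrically in Euclidean space, but $(p(\rho_{ij}^2))$ is not a matrix of squared Euclidean distances for any non-zero real polynomial $p$ of degree less than $d'_\R$.
\end{proposition}

\begin{proof}
By Schoenberg's criterion \cite{schoenberg}, a real symmetric matrix $E$ with zero diagonal is a matrix of squared Euclidean distances if and only if $\bv^TE\bv\le0$ for all real balanced $\bv$.

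Construct $A'$ and $X$ as in the proof of Theorem~\ref{Tindef}, starting from the real configuration of Proposition~\ref{Pcorr}, which has order $d\ge d'_\R$. Put $\rho_{ij}:=(-a'_{ij})^{1/2}$. By admissibility, any $k$ points embed as distinct points of Euclidean space. As $k\ge3$, it follows that $\rho$ is a metric.

Suppose that $\deg p<d$ and $E=p[-A']$ is a matrix of squared Euclidean distances. Since $\tr(XE)=0$ by \eqref{Etrace}, the form $\bv^TE\bv$ vanishes on all balanced vectors. Taking $\bv=\be_i-\be_j$ shows that $E=0$. Thus $p$ has more than $d$ zeros, and $p=0$.
\end{proof}

\subsection{The remaining range}

Our bounds do not determine the order of $D_\K(N,k)$ when $N-k=o(N)$. In the extreme case, where only the determinant may be negative, they give just
\[
2N-2\le D_\C(N,N-1)\le N(N-1)\qquad(N\ge4).
\]
We leave open whether $D_\K(N,k)=O\bigl(N(N-k)\bigr)$ throughout the range $3\le k<N$, which would match the order of our lower bounds.

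\end{document}
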